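# A SHORT PROOF OF ASYMPTOTIC NORMALITY IN SEQUENTIAL ESTIMATION OF THE REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ with density $f$. Write $g$ for the density of $X$ and $m(x)=E[Y\mid X=x]$ for the regression function. Given a probability density $K$ and bandwidths $h_i>0$, the recursive kernel estimate of $m(x)$, considered by Devroye and Wagner [4], is

$$
m_k(x)=\frac{\displaystyle\sum_{i=1}^{k}\frac{Y_i}{h_i}K\Big(\frac{x-X_i}{h_i}\Big)}{\displaystyle\sum_{i=1}^{k}\frac{1}{h_i}K\Big(\frac{x-X_i}{h_i}\Big)}. \tag{1}
$$

We put $m_k(x)=0$ when the denominator vanishes.

Suppose that the sample size at time $t$ is a random variable $N_t$, which may depend on the observations in any way, and that $N_t/t$ tends in probability to a positive constant. Take $h_i=i^{-\delta}$ with $\frac15<\delta<\frac13$. Under the kernel, moment and smoothness conditions listed in Section 2, Samanta [12] proved that the errors $(N_th_{N_t})^{1/2}\{m_{N_t}(x)-m(x)\}$, at distinct points where $g>0$, are asymptotically independent and normal. This is the sequential counterpart of a theorem of Schuster [13]. Isogai has treated related random-index problems for regression [7] and for density estimation [8]. For dependent observations and a fixed sample size, see Roussas and Tran [11] and Amiri [1].

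Samanta's proof takes six lemmas. It finds the joint limit law of the numerators and denominators of (1), carries that law to the random index by Rényi's method [10], and ends with the delta method. A shorter fixed-sample argument, used by Merai [9] for conditional distribution functions, divides a sum of residuals by the denominator. It still needs a law of large numbers for the denominator, and in the present problem both limits would then have to be carried to the random index.

We prove Samanta's theorem, under the same hypotheses and for any finite number of points, without finding the limit of the denominator at all. Since $K\ge0$, the difference $m_k(x)-\theta$ has the sign of

$$
\sum_{i=1}^{k}\frac{Y_i-\theta}{h_i}K\Big(\frac{x-X_i}{h_i}\Big) \tag{2}
$$

whenever the denominator is not zero. The distribution function of the estimate can therefore be read off from one sum of independent terms. We compute the mean and covariance of this sum once, in a deterministic window of relative length $o(1)$ that contains $N_t$ with probability tending to one. That computation gives the normal limit and also disposes of the random index, because the bound in Kolmogorov's inequality is the difference of two variances with the same limit. Neither a linearization of the ratio nor a separate set of estimates for the increments is needed.

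The two devices are classical. Passing from a ratio to the sign of a linear combination goes back at least to Geary [5]. It is also Huber's argument [6] for monotone estimating equations, and the usual argument for quantiles, as in [9]. The use of Kolmogorov's inequality for a random index is due to Anscombe [2] and Rényi [10], and appears in [12]. The contribution here is the short proof obtained by applying these devices to (2).

## 2. Main Result

Put

$$
g(x)=\int f(x,y)\,dy,\qquad w(x)=\int yf(x,y)\,dy,\qquad v(x)=\int y^2f(x,y)\,dy .
$$

Where $g>0$ we have $m=w/g$, and $\sigma^2=v/g-m^2$ is the conditional variance of $Y$ given $X$. The following conditions, which are the hypotheses of the theorem in [12], are in force throughout.

(i) $K$ is a probability density, and $K(u)\le M$ and $|u|K(u)\le M$ for a constant $M$.

(ii) $\int uK(u)\,du=0$ and $\int u^2K(u)\,du<\infty$.

(iii) $h_i=i^{-\delta}$, where $\frac15<\delta<\frac13$.

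(iv) $E|Y|^3<\infty$, and the derivatives $g',g'',w',w'',v'$ exist and are bounded.

(v) $N_t$ takes nonnegative integer values, and $N_t/t\to\pi$ in probability as $t\to\infty$, for a constant $\pi>0$.

(vi) The points $x_1,\dots,x_l$ are distinct, and $g(x_s)>0$ for each $s$.

Let $\kappa=\int K^2(u)\,du$ and $\nu=\lim_{n\to\infty} n^{-1}\sum_{i\le n}h_n/h_i=1/(1+\delta)$. Let $Z$ be a normal vector in $\mathbb R^l$ with mean $0$ and diagonal covariance matrix $C$, where

$$
c_{ss}=\nu\kappa\,\frac{\sigma^2(x_s)}{g(x_s)} .
$$

**REMARK 1.** Each $c_{ss}$ is positive, because $\sigma^2(x_s)$ is the variance of the probability density $f(x_s,\cdot)/g(x_s)$.

**REMARK 2.** Besides elementary properties of convergence in distribution, we use two textbook results.

*Lyapunov's theorem* (a case of [14, Proposition 2.27]). Suppose that each row of a triangular array consists of independent random vectors $\xi_i$, and that $\sum_i\operatorname{Cov}\xi_i\to C$ and $\sum_iE|\xi_i|^3\to0$. Then $\sum_i(\xi_i-E\xi_i)$ converges in distribution to $Z$.

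*Kolmogorov's inequality* [3, Theorem 22.4]. If $A_1,\dots,A_j$ are the partial sums of independent real random variables with mean $0$ and finite variance, then $P[\max_{k\le j}|A_k|\ge\eta]\le\eta^{-2}\operatorname{Var}A_j$ for every $\eta>0$.

For $\theta\in\mathbb R^l$, let $T_i=T_i(\theta)$ be the vector with coordinates

$$
T_{is}=\frac{Y_i-\theta_s}{g(x_s)\,h_i}\,K\Big(\frac{x_s-X_i}{h_i}\Big),\qquad s=1,\dots,l .
$$

Let $D(\theta)$ be the diagonal matrix with entries $\kappa\{\sigma^2(x_s)+(m(x_s)-\theta_s)^2\}/g(x_s)$.

**LEMMA 1.** *Under (i)–(iv) and (vi), uniformly for $i\ge1$ and for $\theta$ in a bounded set,*

(a) $ET_{is}=m(x_s)-\theta_s+O(h_i^2)$,

(b) $\operatorname{Cov}T_i=h_i^{-1}D(\theta)+O(1)$,

(c) $E|T_i|^3=O(h_i^{-3})$.

**PROOF.** Write $h=h_i$. A change of variable gives

$$
g(x_s)\,ET_{is}=\int K(u)\,(w-\theta_sg)(x_s-hu)\,du .
$$

The function $w-\theta_sg$ has a bounded second derivative, so (a) follows from Taylor's formula and (ii).

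For (b), fix $r$ and $s$, and put $a=(x_s-x_r)/h$. The function

$$
q(x)=\int(y-\theta_r)(y-\theta_s)f(x,y)\,dy=v(x)-(\theta_r+\theta_s)w(x)+\theta_r\theta_s\,g(x)
$$

has a bounded derivative. Since $|u|K(u)\le M$ and $\int K(u+a)\,du=1$,

$$
\begin{aligned}
h\,g(x_r)g(x_s)\,E[T_{ir}T_{is}]&=\int K(u)K(u+a)\,q(x_r-hu)\,du\\
&=q(x_r)\int K(u)K(u+a)\,du+O(h).
\end{aligned}
$$

If $r=s$, the last integral is $\kappa$, and $q(x_s)=g(x_s)\{\sigma^2(x_s)+(m(x_s)-\theta_s)^2\}$. If $r\ne s$, then $|a|\le|u|+|u+a|$ shows that the integral is at most $2M/|a|=O(h)$. As $ET_{ir}\,ET_{is}=O(1)$ by (a), this proves (b).

Finally, $|T_i|$ is at most a constant times $(1+|Y_i|)/h$, which gives (c). ∎

We next choose the window. By (v), the numbers $\varepsilon_t=\{E\min(1,|N_t/t-\pi|)\}^{1/2}$ tend to $0$, and Markov's inequality gives $P[|N_t/t-\pi|>\varepsilon_t]\le\varepsilon_t$ for large $t$. Thus the nonrandom integers $n=\lceil(\pi-\varepsilon_t)t\rceil$ and $n^*=\lceil(\pi+\varepsilon_t)t\rceil$ satisfy

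$$
n\to\infty,\qquad n^*/n\to1,\qquad P[n\le N_t\le n^*]\to1 . \tag{3}
$$

Here and below, limits are taken as $t\to\infty$. Fix $z\in\mathbb R^l$, and define

$$
\theta_s=m(x_s)+\frac{z_s}{(nh_n)^{1/2}},\qquad S_k=\Big(\frac{h_n}{n}\Big)^{1/2}\sum_{i=1}^{k}T_i(\theta). \tag{4}
$$

We suppress the dependence of $\theta$ and $S_k$ on $t$, and write $S_{k,s}$ for the coordinates of $S_k$.

**LEMMA 2.** *Under (i)–(vi), $S_{N_t}$ converges in distribution to $Z-z$.*

**PROOF.** Since $\theta_s\to m(x_s)$, we have $\nu D(\theta)\to C$. Sum (a) and (b) of Lemma 1 over $i\le k$, using $\sum_{i\le k}h_i^2=O(k^{1-2\delta})$ and $\delta>\frac15$. Uniformly for $n\le k\le n^*$, we obtain

$$
ES_k=-\frac kn\,z+O\big(n^{(1-5\delta)/2}\big)\to-z, \tag{5}
$$

$$
\operatorname{Cov}S_k=D(\theta)\,\frac1n\sum_{i=1}^{k}\Big(\frac in\Big)^{\delta}+O(h_n)\to C . \tag{6}
$$

Put $R_k=S_k-ES_k$. By (c) and $\delta<\frac13$,

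$$
\Big(\frac{h_n}{n}\Big)^{3/2}\sum_{i=1}^{n}E|T_i|^3=O\big(n^{(3\delta-1)/2}\big)\to0 .
$$

Hence $R_n$ converges in distribution to $Z$, by (6) and Lyapunov's theorem. By (6) and Kolmogorov's inequality, for every $s$ and every $\eta>0$,

$$
P\Big[\max_{n\le k\le n^*}|R_{k,s}-R_{n,s}|\ge\eta\Big]\le\frac{\operatorname{Var}S_{n^*,s}-\operatorname{Var}S_{n,s}}{\eta^2}\to0 .
$$

Together with (5), this shows that $\max_{n\le k\le n^*}|S_k-(R_n-z)|\to0$ in probability. By (3), $S_{N_t}-(R_n-z)\to0$ in probability, and the lemma follows. ∎

**THEOREM** (Samanta [12]). *Under conditions (i)–(vi), as $t\to\infty$, the vector*

$$
(N_th_{N_t})^{1/2}\big(m_{N_t}(x_1)-m(x_1),\ \dots,\ m_{N_t}(x_l)-m(x_l)\big)'
$$

*(taken to be $0$ if $N_t=0$) converges in distribution to a normal vector with mean $0$ and diagonal covariance matrix $C$, where*

$$
c_{ss}=\frac{\operatorname{Var}[Y\mid X=x_s]}{g(x_s)}\;\nu\int_{-\infty}^{\infty}K^2(u)\,du,\qquad \nu=\frac1{1+\delta}.
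$$

**PROOF.** Let $W_t$ be the vector with coordinates $(nh_n)^{1/2}\{m_{N_t}(x_s)-m(x_s)\}$. Fix $z\in\mathbb R^l$, and define $\theta$ and $S_k$ by (4). If the denominator of $m_{N_t}(x_s)$ is positive, then $S_{N_t,s}$ is a positive multiple of $m_{N_t}(x_s)-\theta_s$, and hence of $W_{t,s}-z_s$. Otherwise all the weights in that denominator vanish, and $S_{N_t,s}=0$. Reading inequalities between vectors coordinatewise, we therefore have

$$
P[S_{N_t}<0]\ \le\ P[W_t\le z]\ \le\ P[S_{N_t}\le0].
$$

By Lemma 2 and Remark 1, both outer terms tend to $P[Z\le z]$. Since $z$ is arbitrary, $W_t$ converges in distribution to $Z$. The vector in the theorem equals $(N_t/n)^{(1-\delta)/2}\,W_t$, and $N_t/n\to1$ in probability by (3). ∎
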